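# On the Value of Surrogates and the Efficiency Bound for Treatment Effects with Arbitrarily Dependent Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent units, surrogates improve the estimation of an average treatment effect (ATE) only when primary outcomes are missing. We determine the efficiency bound of a randomized experiment whose units may be dependent in any way. The result holds for every sequence of joint baseline distributions of finite-valued outcomes, with no independence, mixing or exchangeability condition. With complete outcomes, the local asymptotic minimax risk is a known design constant times the error of predicting a unit's outcome from almost all other units. The post-treatment surrogates of those units count as predictors. Surrogates can therefore reduce the risk by an arbitrarily large factor even when no outcome is missing and no surrogacy condition holds. With missing outcomes, the analogous formula is always attainable, and we identify when it is optimal. The bound is approached by cross-fitted estimators that remain unbiased, and admit valid confidence intervals, for every fixed population.

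## 1 Introduction

Experimental units are often dependent even when treatments are assigned independently and do not spill over. Trainees share labor markets, patients share clinics, and plots share soil. Such experiments usually record surrogates along with the primary outcome, and the surrogates may reveal the shared conditions more clearly than the outcome does.

Kallus and Mao (2020) asked how much surrogates can help if no surrogacy condition is imposed. For independent and identically distributed (i.i.d.) units, they found a gain proportional to the odds that the primary outcome is missing. In particular, there is no gain with complete outcomes. The reason is that treatment may change a unit's surrogate, so adjusting for it risks bias.

This objection does not apply to the surrogates of *other* units, which a unit's treatment cannot change. To measure their value, we need an efficiency bound for dependent units. Tangent-space calculations do not supply one. A single dependent population has no independent replicates, and its regression functions need not be consistently estimable.

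We derive the bound for all joint distributions (Theorem 2.1). With complete outcomes and treatment probability $e$, it is
$$
\frac1{e(1-e)}\,\lim_{\gamma\downarrow0}\,\limsup_{N\to\infty}\,\frac1N\sum_{i=1}^N \mathbb E\operatorname{Var}\big(Y_i\mid (S_j,Y_j)_{j\in J\setminus\{i\}}\big),
$$
where $J$ retains each unit independently with probability $1-\gamma$. The lower bound applies to all estimators. With missing outcomes, the conditional variance is replaced by the Kallus–Mao variance, with the other units' data in the role of covariates. That formula is always attainable. It is optimal when dependence runs through the surrogates, and for every distribution if late enrollees' outcomes may depend on earlier records.

Two arguments remove the need for assumptions on the dependence. For the lower bound, we hide treatment effects in a sparse random set of units and obtain a mixed normal limit experiment. For the upper bound, we show that any prediction accuracy that survives random deletions can also be achieved by a predictor that tolerates adversarial changes.

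Section 2 gives the bound and its consequences. Section 3 constructs the estimator and confidence intervals. Section 4 treats stationary populations whose distribution is unknown. All proofs are in the appendix.

### 1.1 Problem Setup

Unit $i\in[N]$ has potential outcomes $Z_i(t)=(S_i(t),Y_i(t))$, $t=0,1$, in a fixed finite set $\mathcal Z$. Write $y(z)\in[0,1]$ for the primary outcome in $z$. A *population* is a list of all potential outcomes, and its ATE is
$$
\delta=\frac1N\sum_i\{Y_i(1)-Y_i(0)\}.
$$
All statements are conditional on pre-treatment covariates, which may be arbitrary. We observe the treatment $T_i$ and a *record* $D_i$ in a fixed finite set $\mathcal D$.

**Assumption 1 (Known design).** Treatments are i.i.d. Bernoulli$(e)$, with $0<e<1$, independently of the population. Records are drawn independently from a known kernel $Q(\cdot\mid Z_i(T_i))$, and every $d\in\mathcal D$ is possible for some $z$. Some function $\rho$ satisfies $\sum_dQ(d\mid z)\rho(d)=y(z)$ for all $z$.

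*Complete outcomes* means $D_i=Z_i(T_i)$. *Limited outcomes* means $D_i=(S_i,R_i,R_iY_i)$, where the label indicator $R_i$ equals one with probability $r(S_i)>0$. Other kernels describe missing surrogates.

Put $\kappa=1/\{e(1-e)\}$, $w(t)=\kappa(t-e)$ and $w_i=w(T_i)$. Then $\mathbb Ew_i=0$ and $\mathbb Ew_i^2=w(1)-w(0)=\kappa$. Let $\mathcal R$ be the affine space of *residuals*: functions $\rho$ on $\mathcal D$ for which $\sum_dQ(d\mid z)\rho(d)-y(z)$ is constant in $z$. For a fixed population,
$$
\mathbb E[w_i\rho(D_i)]=Y_i(1)-Y_i(0)\qquad(\rho\in\mathcal R).\tag{1}
$$
For a probability vector $q$ on $\mathcal D$, define
$$
v(q)=\inf_{\rho\in\mathcal R}\sum_dq(d)\rho(d)^2 .
$$
With limited outcomes, the residuals are the functions $f(S)-m+R\{Y-f(S)\}/r(S)$. If $q$ is the law of the record of $(S,Y)$, minimizing over $f$ and $m$ gives
$$
v(q)=\operatorname{Var}(\mathbb E[Y\mid S])+\mathbb E\big[\operatorname{Var}(Y\mid S)/r(S)\big].\tag{2}
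$$
With complete outcomes, $v(q)=\operatorname{Var}(Y)$.

We measure efficiency near a baseline with no treatment effect, as in a local power calculation. The baseline is an **arbitrary** distribution $\Pi_N$ of $Z=(Z_1,\dots,Z_N)$ on $\mathcal Z^N$, with $Z_i(0)=Z_i(1)=Z_i$.

**Definition 1 (Local neighborhoods).** The class $\mathcal N_\varepsilon$ contains all random populations that can be coupled with $Z\sim\Pi_N$ and a random set $I$ so that $\mathbb E|I|\le\varepsilon N$ and $Z_i(0)=Z_i(1)=Z_i$ for $i\notin I$.

The larger class $\mathcal N_\varepsilon^+$ also lets a subset $I'\subseteq I$ enroll last, provided that treatment affects no unit outside $I'$. First $(Z,I,I')$ and the outcomes outside $I'$ are drawn, and then the records outside $I'$. The potential outcomes in $I'$ may depend on those records. Treatments are independent of all of this, and the remaining records are drawn as in Assumption 1.

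The two classes coincide for complete outcomes. On $I$, neither class restricts how treatment affects the surrogates or the primary outcome. The local asymptotic minimax risk is
$$
M=\lim_{\varepsilon\downarrow0}\,\limsup_{N\to\infty}\,\inf_{\hat\delta}\,\sup_{\mathcal N_\varepsilon}\,N\,\mathbb E(\hat\delta-\delta)^2 .
$$
The infimum is over all estimators, which may be randomized and may use $\Pi_N$. Define $M^+$ in the same way from $\mathcal N_\varepsilon^+$. With complete outcomes, a baseline with constant additive effects reduces to this case by subtracting those effects.

**Notation.** We write $Qp(d)=\sum_zQ(d\mid z)p(z)$. The Euclidean norm is $\|\cdot\|$, Hamming distance is $d_H$, and $x(\cdot)$ is the one-hot encoding of a value or a list of values. The subscript $-i$ omits unit $i$.

### 1.2 Related Literature

**Efficiency bounds.** Robins, Rotnitzky and Zhao (1994), Hahn (1998), and Kallus and Mao (2020) treat i.i.d. units. Armstrong (2022) allows dependent assignments with i.i.d. potential outcomes. Mou, Wainwright and Bartlett (2022) give finite-sample bounds for i.i.d. data that account for the difficulty of learning the outcome regression. Recent work on censoring again finds no first-order value for surrogates with complete data (Mukhin et al., 2026). In survey sampling, Godambe and Joshi (1965) bound the risk of unbiased estimators under independence, and Mukerjee and Sengupta (1989) study linear unbiased estimators under correlation. We know of no earlier exact bound covering all estimators and all joint distributions.

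**Adjustment using other units.** Adjusting for neighbors' outcomes goes back to Papadakis (1937); see Bartlett (1978). Wu and Gagnon-Bartsch (2018) study unbiased leave-one-out adjustments, and Spiess (2025) represents unbiased estimators in that form. Park and Kang (2021) exploit dependence within clusters. The possibility of such adjustments is thus known, and our contribution is their exact limit. Fava (2026) studies normality and inference when cross-fitting folds are correlated, which is also the issue in our Theorem 3.2.

**Information theory.** Our use of random deletion to remove conditional dependence follows Montanari (2008). The entropy curve in the proof of Lemma 3.1 is the EXIT function of coding theory (Méasson, Montanari and Urbanke, 2008).

## 2 Efficiency Analysis

### 2.1 The Efficiency Bound

Under the baseline, let $q_{i|A}$ be the conditional law of $D_i$ given the records $D_A$. Let $\underline q_{i|A}$ be its conditional law given the complete values $Z_A$. Let $J$ retain each unit independently with probability $1-\gamma$, and set
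$$
V_N(\gamma)=\frac\kappa N\sum_i\mathbb E\,v(q_{i|J\setminus\{i\}}),\qquad V^*=\lim_{\gamma\downarrow0}\limsup_{N\to\infty}V_N(\gamma).
$$
Define $\underline V_N(\gamma)$ and $\underline V$ in the same way from $\underline q$. Since $v$ is concave, both curves are nondecreasing in $\gamma$, so the outer limits exist.

**Theorem 2.1.** Under Assumption 1, for every sequence $(\Pi_N)$,
$$
\underline V\le M\le M^+=V^* .
$$
In particular, $M=V^*$ for every sequence $(\Pi_N)$ when outcomes are complete.

The deletion of a small fraction of units cannot be omitted. Suppose $Y$ is uniform on the binary strings of even parity. Every outcome is then determined by all the others, but $M=\kappa/4$, as for independent fair bits.

### 2.2 The Gain from Surrogates

**Corollary 2.1.**

1. With complete outcomes, let $M_{S,Y}$ and $M_Y$ be the minimax risks with and without the surrogates. Whenever the limits in $N$ defining the two bounds exist,
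$$
M_Y-M_{S,Y}=\lim_{\gamma\downarrow0}\lim_{N\to\infty}\frac\kappa N\sum_i\mathbb E\Big(\mathbb E[Y_i\mid Z_{J\setminus\{i\}}]-\mathbb E[Y_i\mid Y_{J\setminus\{i\}}]\Big)^2 .
$$
2. With limited outcomes, suppose that the baseline outcomes are independent given all surrogates, and that the conditional law of $Y_i$ depends only on $(i,S_i)$. Then $M=V^*$, whatever the joint law of the surrogates.

For i.i.d. units, part 2 gives $\kappa$ times (2), which is the Kallus–Mao bound at a distribution with no treatment effect. Under dependence the answer can be very different.

**Example 1 (Shared conditions).** Units come in independent pairs, and each pair shares a fair bit. Both baseline surrogates equal that bit. Each outcome is a copy of it, flipped independently with probability $\pi$. Then $M_{S,Y}=\kappa\pi(1-\pi)$, while $M_Y=\kappa\pi'(1-\pi')$ with $\pi'=2\pi(1-\pi)$. For small $\pi$, the surrogates nearly halve the risk although nothing is missing.

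**Example 2 (Unbounded gain).** Let the baseline outcomes be independent fair bits. Suppose a common cause makes $S_{i+1}$ a copy of $Y_i$, flipped independently with probability $\pi$. At any constant labeling rate $r\in(0,1]$, formula (2) gives
$$
\underline V=M=V^*=\kappa\pi(1-\pi)/r .
$$
Without surrogates the risk is $\kappa/(4r)$, and the ratio is unbounded as $\pi\to0$. Each unit's own surrogate is independent of its outcome, so the i.i.d. formula would predict no gain.

With missing outcomes, $M<M^+$ is possible. Suppose there are no surrogates and paired units $i,i'$ share one fair binary baseline outcome. The unbiased estimator $N^{-1}\sum_iw_iR_iR_{i'}(Y_i-Y_{i'})/r^2$ shows that $M=0$, whereas $V^*=\kappa(1-r)/(4r)$. This estimator relies on a unit's outcome being unrelated to whether its partner was labeled. We do not determine $M$ in general when $\underline V<V^*$.

## 3 Treatment Effect Estimator

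### 3.1 Constructing an Efficient Estimator

Assign the units independently and uniformly to folds $B_1,\dots,B_K$. Call a vector-valued function $f$ of the records *$L$-stable* if
$$
\|f(d)-f(d')\|^2\le L\,d_H(d,d')\quad\text{for all }d,d'.
$$
Conditional expectations under $\Pi_N$ need not be stable, since one altered record can change all of them. The next lemma replaces them by stable predictors.

**Lemma 3.1 (Stable prediction).** For $a,\gamma\in(0,1)$ there are $K_{\max}$ and $L$, depending only on $a,\gamma,|\mathcal D|$, with the following property. For every $N$ and every law of $(D_1,\dots,D_N)$, there is an integer $K\in[3/\gamma,K_{\max}]$ such that, for all $k\ne l$, some $L$-stable function of the records outside $B_k\cup B_l$ returns probability vectors $(\hat q_i^{(l)})_{i\in B_k}$ with
$$
\mathbb E\sum_{i\in B_k}\big\|\hat q_i^{(l)}-q_{i|B_k^c}\big\|^2\le aN/K .
$$
The function may depend on the partition, and the expectation includes the partition.

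**Definition 2 (Cross-fitted estimator).** For $k\ne l$, let $(\hat\rho_i^{(l)})_{i\in B_k}$ be an $L$-stable function of the records outside $B_k\cup B_l$, with $\hat\rho_i^{(l)}\in\mathcal R$ and $\|\hat\rho_i^{(l)}\|\le L$. For $i\in B_k$ put $\hat\rho_i=\hat\rho_i^{(k+1)}$, with fold indices modulo $K$. The estimator is
$$
\hat\delta=\frac1N\sum_iw_i\hat\rho_i(D_i).
$$

By (1), $\hat\delta$ is exactly unbiased for every fixed population. A second fold is left out only for the purpose of variance estimation.

### 3.2 Properties of the Estimator

**Theorem 3.1 (Efficiency).** For $a,\gamma\in(0,1)$ there are $\varepsilon>0$, $K_{\max}$ and $L$, depending only on $a$, $\gamma$ and the design, with the following property. For every $N$ and $\Pi_N$, some estimator in Definition 2 with $K\le K_{\max}$ satisfies
$$
\sup_{\mathcal N_\varepsilon^+}N\,\mathbb E(\hat\delta-\delta)^2\le V_N(\gamma)+a .
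$$

The fitted residuals need not converge, and the folds can be correlated at first order. To account for this, define
$$
\hat V=\frac1N\sum_iw_i^2\hat\rho_i(D_i)^2,\qquad
\Gamma_{kl}=\frac1{\sqrt N}\sum_{i\in B_k}w_i(\hat\rho_i-\hat\rho_i^{(l)})(D_i),\qquad
\hat C=\sum_{k\ne l}\Gamma_{kl}\Gamma_{lk}.
$$
For a small $b>0$, put $\hat\sigma^2=\hat V+|\hat C|/b^2+b$.

**Theorem 3.2 (Confidence interval).** There is a universal constant $c_0$ such that, for fixed $K,L,b$ and any estimators in Definition 2,
$$
\liminf_{N\to\infty}\ \inf_{\text{fixed populations}}\mathbb P\Big(|\hat\delta-\delta|\le\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt N\Big)\ge1-\alpha-c_0b .
$$
Given $b$, the constants and estimator in Theorem 3.1 can be chosen so that also $\sup_{\mathcal N_\varepsilon^+}\mathbb E\hat\sigma^2\le V_N(\gamma)+a+b+o(1)$.

Replacing $\alpha$ by $\alpha-c_0b$ gives nominal coverage. A wrong choice of $\Pi_N$ therefore costs only precision.

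## 4 Extension: Unknown Stationary Populations

For stationary populations the bound simplifies, and it can be approached without knowing the distribution.

**Proposition 4.1.** Let $\Pi_N$ be the restriction of a stationary field on $\mathbb Z^m$ to a cube with $N$ sites. Then
$$
V^*=\kappa\,\mathbb E\,v\big(\operatorname{law}(D_0\mid D_j,\ j\ne0)\big).
$$
With complete outcomes, $M=\kappa\,\mathbb E\operatorname{Var}(Y_0\mid Z_j,\ j\ne0)$. Moreover, there are estimators $\hat\delta^{[h]}$, $h=1,2,\dots$, as in Definition 2, that do not depend on the law of the field and satisfy, for every ergodic field,
$$
\lim_{h\to\infty}\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\sup_{\mathcal N_\varepsilon^+}N\,\mathbb E(\hat\delta^{[h]}-\delta)^2=V^* .
$$

These estimators use frequency tables of windows of radius $h$. For fixed $h$ they take $O(N)$ arithmetic operations.

## 5 Conclusion

Surrogates have two uses that need no surrogacy condition. They help impute a unit's own missing outcome, and they help predict the outcomes of other units. The second use is invisible under independence and persists when all outcomes are observed. Theorem 2.1 gives its exact value with complete outcomes under every form of dependence.

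Our results concern finite-valued data, known designs, and neighborhoods of baselines with no effect or a constant effect. The general predictor in Lemma 3.1 need not be computationally efficient. General heterogeneous baselines remain open, as does the value of $M$ when $\underline V<V^*$.

## Appendix A: Proofs

### A.1 Supporting Lemmas

**Lemma A.1.** The function $v$ is concave and continuous on the probability simplex. For strictly positive $q$, its minimizer $\rho_q$ is unique, and there is $u_q\in\mathbb R^{\mathcal Z}$ with
$$
\sum_zu_q(z)=0,\qquad Qu_q(d)=q(d)\rho_q(d),\qquad\sum_zy(z)u_q(z)=v(q).
$$
Both $\rho_q$ and $u_q$ are Lipschitz on compact sets of strictly positive $q$.

*Proof.* An infimum of linear functions is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2).

For positive $q$, we minimize a positive definite quadratic form on a fixed affine space, so $\rho_q$ is unique and smooth in $q$. The vector $q\rho_q$ is orthogonal to every $\zeta$ for which $Q^\top\zeta$ is constant. It therefore lies in $\{Qu:\sum_zu(z)=0\}$. Take $u_q$ of least norm, which is linear in $q\rho_q$. Finally, $\langle u_q,y\rangle=\langle u_q,Q^\top\rho_q\rangle=v(q)$. ∎

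**Lemma A.2.** Let $X_1,\dots,X_N$ be independent and finite-valued, with all nonzero probabilities bounded below by a fixed constant.

1. An $L$-stable real function of $X$ has variance $O(L\sqrt N)$.
2. Let $\xi_i(X_i)$ list an orthonormal basis of the centered functions of $X_i$. Consider a fixed number of sums of the form
$$
G=N^{-1/2}\sum_{i\in B}\langle\xi_i(X_i),a_i(X_{B^c})\rangle,
$$
each with its own set $B$ and its own $L$-stable function $a=(a_i)$, with $\|a_i\|\le L$. If their covariance matrix converges, they converge jointly to the centered normal law with the limiting covariance.

*Proof.* (1) By the bounded differences inequality, the Hamming distance from $X$ to a set of probability at least $1/2$ has mean $O(\sqrt N)$. Apply this to the two sets where the function is at most, and at least, its median.

(2) Expand $a$ in the product basis. Resampling each coordinate with probability $1/p_0$ changes $a$ by at most $LN/p_0$ in mean square. This change is at least $2(1-\exp(-1))\ge1$ times the mean square of the part of $a$ of degree above $p_0$. Dropping that part therefore changes $G$ by at most $L/p_0$ in mean square. It suffices to treat the homogeneous parts of bounded degree.

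Let $j$ index pairs of a unit and a basis function. The part of $G$ of degree $p+1$ has coefficient array $F/\sqrt N$, where
$$
F(j_0,\dots,j_p)=\mathbb E[a_{j_0}\xi_{j_1}\cdots\xi_{j_p}]/p! .
$$
Here $j_0$ belongs to a unit in $B$ and the other indices belong to distinct units outside $B$; all remaining entries are zero. We have $\|F\|^2=O(N)$.

For $p\ge1$, view $F$ as a matrix with rows $(j_0,\dots,j_m)$ and columns $(j_{m+1},\dots,j_p)$, where $m<p$. We claim that its operator norm is $O(N^{1/4})$. Let $A$ be a uniformly random subset of $B^c$. Let $F_A$ keep the entries whose units $j_1,\dots,j_m$ lie in $A$ and whose column units lie outside $A$. Then $F=2^p\,\mathbb E_AF_A$.

For fixed $A$, a column vector of norm one defines a centered polynomial $P$ in $X_{B^c\setminus A}$ with $\mathbb EP^2\le p!$. By Bessel's inequality, its image under $F_A$ has squared norm at most a constant times
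$$
\mathbb E\big\|\mathbb E[aP\mid X_A]\big\|^2\le p!\sup_{x_A,\ \|c\|=1}\operatorname{Var}(\langle c,a\rangle\mid X_A=x_A)=O(\sqrt N),
$$
where the last step is part 1. This proves the claim.

Consequently the symmetrization $f$ of $F/\sqrt N$ has bounded norm, and all its nontrivial matrix arrangements have vanishing operator norm. So its contractions $f\otimes_mf$, $1\le m\le p$, tend to zero. The largest influence of a unit, meaning the sum of squared coefficients that involve it, also tends to zero. For $p=0$, the coefficients are $O(N^{-1/2})$.

We now use two published results. First, for multilinear polynomials of bounded degree and variance with vanishing influences, replacing the $\xi_j$ by independent standard Gaussians does not change weak limits (Mossel, O'Donnell and Oleszkiewicz, 2010). Second, Gaussian multiple integrals of fixed orders, with vanishing contractions and convergent covariances, are jointly asymptotically normal (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Apply these to linear combinations of the truncated sums, and then let $p_0\to\infty$. ∎

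### A.2 Proofs for Section 2

*Proof of Theorem 2.1.* Clearly $M\le M^+$. Theorem 3.1, proved independently below, gives $M^+\le V^*$. We prove the two lower bounds together by introducing a *view* $U_i\sim Q'(\cdot\mid Z_i(T_i))$ of each unit.

- Case 1 proves $M^+\ge V^*$. Here $U_i=D_i$, $Q'=Q$ and $V=V^*$.
- Case 2 proves $M\ge\underline V$. Here $U_i=Z_i(T_i)$, $Q'$ is the identity, and $V,V_N$ denote $\underline V,\underline V_N$.

By monotonicity in $\gamma$ and a diagonal choice, we may pass to a subsequence on which $\liminf_NV_N(\gamma)\ge V$ for every $\gamma>0$. Fix $\varepsilon\in(0,1)$.

**Step 1: A regular point in the neighborhood.** Obtain $Z^\eta$ by replacing each $Z_i$, independently with probability $\eta$, by a uniform draw. Let $U^\eta$ be the resulting views, and put
$$
m_N(\eta)=\frac1N\sum_i\mathbb E\big\|x(Z_i)-\mathbb E[x(Z_i)\mid U^\eta_{-i}]\big\|^2 .
$$
This is bounded and nondecreasing in $\eta$, because noisier views can be simulated from cleaner ones. By Helly's theorem, $m_N$ converges pointwise along a further subsequence. Fix a continuity point $\eta\in(0,\varepsilon/2)$ of the limit. Constants below may depend on $\eta$.

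Let $P_0$ be the experiment with $Z_i(0)=Z_i(1)=Z_i^\eta$. Under $P_0$, the treatments are independent of $(U,D)$. For $i\notin A$, let $p_{i|A}$ be the conditional law of $Z_i^\eta$ given $U_A$, and put $p_i=p_{i|[N]\setminus\{i\}}$. All entries of these vectors are at least $\eta/|\mathcal Z|$.

Views with noise level $\eta+\gamma$ can be simulated from $(J,U_J)$. Orthogonality of conditional expectations therefore gives
$$
\beta_N(\gamma):=\frac1N\sum_i\mathbb E_0\|p_i-p_{i|J\setminus\{i\}}\|^2\le m_N(\eta+\gamma)-m_N(\eta).
$$
Call a quantity *negligible* if it tends to zero as $N\to\infty$ and then $\gamma\downarrow0$. Thus $\beta_N(\gamma)$ is negligible.

Let $A$ be a uniformly random set of fixed size $k$, and let $i$ be a random member of it. Given $i$, both $J\setminus A$ and $J\setminus\{i\}$ are exchangeable subsets of $[N]\setminus\{i\}$. Their sizes are $\operatorname{Bin}(N-k,1-\gamma)$ and $\operatorname{Bin}(N-1,1-\gamma)$, so their laws differ by $o(1)$ in total variation. Hence
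$$
\mathbb E_0\|p_i-p_{i|B}\|^2\le\mathbb E_0\|p_i-p_{i|J\setminus A}\|^2\le\beta_N(\gamma)+o(1)\tag{3}
$$
for every set $B$, chosen independently of the views, with $J\setminus A\subseteq B\subseteq[N]\setminus\{i\}$. In particular, the average of $\mathbb E_0\|p_j-p_{j|[N]\setminus\{i,j\}}\|^2$ over pairs $i\ne j$ tends to zero.

Define the bounded statistic
$$
W=\frac\kappa N\sum_iv(Qp_i).
$$
The vector $p_i$ is a mixture that puts weight $1-\eta$ on the conditional law of $Z_i$ given $U_{-i}$. The views $U_{-i}$ can be simulated from baseline views with deletion rate $\eta$. Since $v$ is concave and nonnegative,
$$
\mathbb E_0W\ge(1-\eta)V_N(\eta).\tag{4}
$$

**Step 2: Hidden treatment effects.** Fix $\theta_0>0$, $|\theta|\le\theta_0$ and $\gamma\in(0,\varepsilon/2)$. Write $u(p)=u_{Qp}$, and let $k_i$ be the law of $Z_i^\eta$ given $Z_i$. Put $I'=J^c$. Units outside $I'$ keep $Z_i(0)=Z_i(1)=Z_i^\eta$. Given $\mathcal G=(Z,J,U_J)$, draw the potential outcomes of the units in $I'$ independently across units, with marginal laws
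$$
Z_i(t)\sim k_i+\frac{\theta\,w(t)}{\gamma\sqrt N}\,u(p_{i|J}),\qquad t=0,1,
$$
and with the two values maximally coupled. For large $N$ these are probability vectors. The resulting experiment $P_\theta$ changes at most $(\eta+\gamma)N$ units in expectation. It belongs to $\mathcal N_\varepsilon^+$ in Case 1 and to $\mathcal N_\varepsilon$ in Case 2. At $\theta=0$ it is $P_0$, with $J$ independent of the data.

The likelihood ratio of $(\mathcal G,T,U,D)$ relative to $P_0$ is
$$
\prod_{i\in I'}\left(1+\frac{\theta w_i}{\gamma\sqrt N}\,\frac{Q'u(p_{i|J})(U_i)}{Q'k_i(U_i)}\right).\tag{5}
$$
Its average over $T$ is one. So the law of $(\mathcal G,U)$ does not depend on $\theta$.

By Lemma A.1,
$$
\mathbb E_\theta[\sqrt N\delta\mid\mathcal G]=\frac{\theta\kappa}{\gamma N}\sum_{i\in I'}v(Qp_{i|J}).
$$
For fixed $\gamma$, the maximal coupling makes the conditional variance $O(N^{-1/2})$. Replacing $p_{i|J}$ by $p_i$ in this sum costs $O(\sqrt{\beta_N(\gamma)})$ in $L^1$, with a constant free of $\gamma$. Since $I'$ is independent of $U$, the resulting expression is $\theta W+o_{L^1}(1)$. Thus
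$$
\mathbb E_\theta|\sqrt N\delta-\theta W|\ \text{ is negligible.}\tag{6}
$$

**Step 3: The likelihood ratio when $I'$ is hidden.** Write $w_A=\prod_{i\in A}w_i$, and likewise $h_A$ and $\rho_A$ below. Expand (5) and condition on $(T,U,D)$. The likelihood ratio becomes
$$
\Lambda=\sum_{A\subseteq[N]}(\theta/\sqrt N)^{|A|}\,w_A\,c_A(U),
$$
where
$$
c_A(o)=\frac{\mathbb E_0\big[\prod_{i\in A}Q'u(p_{i|J})(o_i)\,\big|\,U_{A^c}=o_{A^c},\ A\subseteq I'\big]}{P_0(U_A=o_A\mid U_{A^c}=o_{A^c})}.
$$
Indeed, $P_0(A\subseteq I')=\gamma^{|A|}$ cancels the powers of $\gamma$. On that event, given $\mathcal G$ and $U_{A^c}$, the law of $U_A$ is $\prod_{i\in A}Q'k_i$, which cancels the denominators in (5). It follows that $|c_A|\le C^{|A|}$, with $C$ independent of $\gamma$.

Put $h_i=Q'u(p_i)(U_i)/Q'p_i(U_i)$, and take $A$ uniformly random of fixed size. Given $A\subseteq I'$, the set $J$ has the law of $J\setminus A$. By (3), we may replace $p_{i|J}$ in the numerator of $c_A$ by $p_{i|A^c}$, with negligible mean error uniformly in $o_A$. By the chain rule, the denominator is a product of terms $Q'p_{i|B}(U_i)$ with $A^c\subseteq B\subseteq[N]\setminus\{i\}$. Applying (3) again replaces all these conditional laws by $p_i$. Hence $\mathbb E_0(c_A-h_A)^2$ is negligible on average over $A$.

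Let $\Lambda^h=\prod_i(1+\theta w_ih_i/\sqrt N)$. Since the $w_A$ are orthogonal and independent of $U$,
$$
\mathbb E_0(\Lambda-\Lambda^h)^2\le\sum_{k\ge1}\frac{(\theta^2\kappa)^k}{k!}\operatorname*{avg}_{|A|=k}\mathbb E_0(c_A-h_A)^2 .\tag{7}
$$
This is negligible by dominated convergence.

**Step 4: Passing to the records.** Put $\rho_i=\rho_{Qp_i}(D_i)$ and $\Lambda^\rho=\prod_i(1+\theta w_i\rho_i/\sqrt N)$. We claim that, for $m=0,1,2$,
$$
\mathbb E_0[W^m(\Lambda^h-\Lambda^\rho)\mid T,D]\to0\quad\text{in }L^2.\tag{8}
$$
In Case 1, $h_i=\rho_i$ and there is nothing to prove. In Case 2, Bayes' rule and Lemma A.1 give $\mathbb E_0[h_i-\rho_i\mid U_{-i},D]=0$. Write $h_A-\rho_A$ as a telescoping sum of terms, each equal to $h_i-\rho_i$ times factors belonging to other units.

In those factors and in $W$, replace every $p_j$, $j\ne i$, by $p_{j|[N]\setminus\{i,j\}}$, and drop the $i$th summand of $W$. By (3), this costs $o(1)$ in $L^1$ on average over $A$. The multiplier of $h_i-\rho_i$ is now a function of $(U_{-i},D_{-i})$, so the term has conditional mean zero given $D$. Thus $\mathbb E_0[W^m(h_A-\rho_A)\mid D]\to0$ in mean square on average over $A$. The expansion used for (7) now proves (8).

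Next, $\rho_i^2-v(Qp_i)$ has mean zero given $(U_{-i},D_{-i})$. The same replacement shows that the average covariance of two such terms tends to zero. Since $T$ is independent of $(U,D)$, both $\kappa N^{-1}\sum_i\rho_i^2$ and $N^{-1}\sum_iw_i^2\rho_i^2$ equal $W+o_P(1)$. Put $G=N^{-1/2}\sum_iw_i\rho_i$. A Taylor expansion gives
$$
\Lambda^\rho-\exp(\theta G-\theta^2W/2)\to0\quad\text{in }L^1(P_0),\tag{9}
$$
because both terms are bounded in $L^2$ by Hoeffding's lemma. Apply the central limit theorem conditionally on $(U,D)$. Along a further subsequence, $(G,W)$ converges in law to $(\sqrt{W_\infty}\,\xi,W_\infty)$, where $\xi$ is an independent standard normal variable.

**Step 5: The Bayes risk.** Clip $\sqrt N\hat\delta$ and $\sqrt N\delta$ to a fixed interval containing all values of $\theta W$. This cannot increase their distance. Let $F$ be the clipped estimator. By (6)–(9),
$$
N\,\mathbb E_\theta(\hat\delta-\delta)^2\ge\mathbb E_0\big[(F-\theta W)^2\exp(\theta G-\theta^2W/2)\big]-\text{a negligible term}.
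$$
Here (8) is applied after expanding the square. The error is uniform over estimators and over $|\theta|\le\theta_0$.

Average over $\theta$ uniform on $[-\theta_0,\theta_0]$. The expectation on the right is then at least $\mathbb E_0\Psi(G,W)$, where
$$
\Psi(g,s)=\inf_{f\in\mathbb R}\frac1{2\theta_0}\int_{-\theta_0}^{\theta_0}(f-\theta s)^2\exp(\theta g-\theta^2s/2)\,d\theta
$$
is continuous and nonnegative. Let $\mathsf B(c)$ be the Bayes risk for a normal mean with unit variance and a uniform prior on $[-c,c]$, so that $\mathsf B(c)\to1$ as $c\to\infty$. Then $\mathbb E\Psi(\sqrt s\,\xi,s)=s\,\mathsf B(\theta_0\sqrt s)$.

By the portmanteau theorem, the limit superior of the minimax risk at radius $\varepsilon$ is at least $\mathbb E[W_\infty\mathsf B(\theta_0\sqrt{W_\infty})]$. As $\theta_0\to\infty$, this tends to $\mathbb EW_\infty$, which is at least $(1-\eta)V$ by (4). Finally, let $\eta\downarrow0$ through continuity points. ∎

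*Proof of Corollary 2.1.* For part 1, apply Theorem 2.1 to $(S,Y)$ and to $Y$ alone, and subtract the conditional variances. For part 2, both $q_{i|A}$ and $\underline q_{i|A}$ equal the conditional law of $D_i$ given $S_A$. Hence $\underline V=V^*$. ∎

### A.3 Proofs for Section 3

*Proof of Lemma 3.1.*

**Choosing $K$.** Let $H_N(s)$ be the average over $i$ of the conditional entropy of $D_i$, given a random subset of the other records with deletion rate $s$. This function is nondecreasing and takes values in $[0,\log|\mathcal D|]$. Fix a small $f>0$. The intervals $(1/K,3/K)$ are disjoint for $K=3^j\lceil3/\gamma\rceil$, $j\ge0$. Hence some $K\le K_{\max}(f,\gamma,|\mathcal D|)$ satisfies
$$
H_N(3/K)-H_N(1/K)\le f .\tag{10}
$$

**The predictor.** Write $B=B_k$. Choose a third fold $B'$, and let $A$ contain all units outside $B\cup B'\cup B_l$. For $d\in\mathcal D^A$ and $i\in B\cup B'$, let $g_i(d)$ be the law of $D_i$ given $D_A=d$, defined arbitrarily on null events. For $\nu\in(0,1/2)$, project the point
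$$
\big(\nu^{-2}x(D_A),\ x(D_{B'}),\ 0\big)
$$
onto the convex hull of the points
$$
\big(\nu^{-2}x(d),\ g_{B'}(d),\ \nu\,g_B(d)\big),\qquad d\in\mathcal D^A .
$$
Denote the projection by $(\nu^{-2}\bar x,\bar g_{B'},\nu\bar g_B)$, and output $\hat q^{(l)}_B=\bar g_B$. Projection onto a convex set is a contraction, so this predictor is $2\nu^{-6}$-stable.

**A deterministic error bound.** Represent the projection as a mixture over $d$. Put
$$
\Delta(d)=g(d)-g(D_A),\qquad\bar\Delta=\bar g-g(D_A),\qquad\zeta=x(D_{B'})-g_{B'}(D_A).
$$
Comparison with the point $d=D_A$ gives
$$
\nu^{-4}\|\bar x-x(D_A)\|^2+\|\bar\Delta_{B'}-\zeta\|^2\le\|\zeta\|^2+\nu^2N\le3N.\tag{11}
$$
The mixture mean of $d_H(d,D_A)$ is at most $\sqrt N\|\bar x-x(D_A)\|\le2\nu^2N$. So the mixture puts mass at most $2\nu$ outside the ball $\mathcal B=\{d:d_H(d,D_A)\le\nu N\}$. We have $\log|\mathcal B|\le N\phi(\nu)$, where $\phi(\nu)$ is the binary entropy of $\nu$ plus $\nu\log|\mathcal D|$.

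Let $\sigma_i=1$ on $B$ and $\sigma_i=-1$ on $B'$. Define the nonnegative quantities
$$
\Xi_1=\max_{d\in\mathcal B}\langle\zeta,\Delta_{B'}(d)\rangle,\qquad
\Xi_2=\max_{d,d'\in\mathcal B}\sum_{i\in B\cup B'}\sigma_i\langle\Delta_i(d),\Delta_i(d')\rangle .
$$
Each unit contributes at most 2 in absolute value to these sums. By (11), $\|\bar\Delta_{B'}\|^2\le2\Xi_1+9\nu N$. By bilinearity, $\|\bar\Delta_B\|^2-\|\bar\Delta_{B'}\|^2\le\Xi_2+8\nu N$. Thus
$$
\|\bar\Delta_B\|^2\le2\Xi_1+\Xi_2+17\nu N.\tag{12}
$$

**Bounding the two maxima.** Given $A$, $B\cup B'$ and $D_A$, the $\sigma_i$ are independent fair signs. The sub-Gaussian maximal inequality gives $\mathbb E\Xi_2\le4N\sqrt{\phi(\nu)}$.

For $\Xi_1$, condition on the partition and on $D_A$. Let $\mu$ be the conditional law of $D_{B'}$, and let $\mu^\circ$ be the product of its marginals. The entropy chain rule and (10) give
$$
\mathbb E\,\mathrm{KL}(\mu\|\mu^\circ)\le\mathbb E\sum_{i\in B'}\big\{H(D_i\mid D_A)-H(D_i\mid D_{(A\cup B')\setminus\{i\}})\big\}\le fN/K .
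$$
Under $\mu^\circ$, Hoeffding's lemma and a sum over $\mathcal B$ give
$$
\log\mathbb E_{\mu^\circ}\exp(\sqrt f\,\Xi_1)\le N\phi(\nu)+f|B'|/2 .
$$
The Donsker–Varadhan inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu^\circ)+\log\mathbb E_{\mu^\circ}\exp F$ now yields
$$
\mathbb E\Xi_1\le\tfrac32\sqrt f\,N/K+N\phi(\nu)/\sqrt f .
$$

Finally, Pinsker's inequality and (10) give $\mathbb E\sum_{i\in B}\|g_i(D_A)-q_{i|B^c}\|^2\le2fN/K$. Combine these bounds with (12). Choose $f$ small in terms of $a$, and then $\nu$ small in terms of $a$, $f$ and $K_{\max}$. ∎

*Proof of Theorem 3.1.* For a probability vector $q$, let $q^\eta$ be its mixture with the uniform law, with weight $\eta$ on the latter. Apply Lemma 3.1 with accuracy $a'$, and let $\hat\rho_i^{(l)}$ be $\rho_{q^\eta}$ at $q=\hat q_i^{(l)}$. By Lemma A.1, these residuals are stable and are bounded by a constant $C_\eta$ depending only on $\eta$ and the design.

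Put $q_i=q_{i|B_k^c}$ and $\hat q_i=\hat q_i^{(k+1)}$ for $i\in B_k$. Under the baseline,
$$
\mathbb E\hat\rho_i(D_i)^2\le\frac{\mathbb E\,v(q_i^\eta)}{1-\eta}+C_\eta\,\mathbb E\|\hat q_i-q_i\| .\tag{13}
$$
Since $v$ is uniformly continuous and $1/K\le\gamma$, we can choose $\eta$ and then $a'$ so that
$$
\frac\kappa N\sum_i\mathbb E\hat\rho_i(D_i)^2\le V_N(\gamma)+a/2.\tag{14}
$$

Now take an experiment in $\mathcal N_\varepsilon^+$. For members of $\mathcal N_\varepsilon$, use $I'=I$. The records can be coupled with baseline records that agree with them outside $I$. By stability, the left side of (14) changes by $O(\sqrt\varepsilon)$. Decompose
$$
\sqrt N(\hat\delta-\delta)=\frac1{\sqrt N}\sum_{i\notin I'}w_i\hat\rho_i(D_i)+\frac1{\sqrt N}\sum_{i\in I'}\big\{w_i\hat\rho_i(D_i)-Y_i(1)+Y_i(0)\big\}.
$$
Given $I'$, the treatments outside $I'$ are independent of all records. The first term therefore has mean square at most $V_N(\gamma)+a/2+O(\sqrt\varepsilon)$.

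For the second term, condition on the partition, the population, $I'$ and the records outside $I'$. Within each fold, the summands are bounded, independent and centered given the other folds. This term thus has mean square $O(K\varepsilon)$. All constants are free of $N$ and $\Pi_N$, so a small $\varepsilon$ completes the proof. ∎

*Proof of Theorem 3.2.* Fix any sequence of populations and partitions. Write $\sqrt N(\hat\delta-\delta)=\sum_kG_k$, where $G_k$ is the centered contribution of fold $k$. The variable $G_k-\Gamma_{kl}$ does not involve fold $l$. Both $G_l$ and $\Gamma_{lk}$ are centered given the data outside fold $l$. These facts and their symmetric versions give $\mathbb EG_kG_l=\mathbb E\Gamma_{kl}\Gamma_{lk}$ for $k\ne l$. Consequently
$$
N\operatorname{Var}(\hat\delta)=\sum_k\mathbb EG_k^2+\mathbb E\hat C\le\mathbb E\hat V+\mathbb E\hat C .
$$

Pass to a subsequence on which $\mathbb E\hat V$ and the covariances of $(G_k,\Gamma_{kl})$ converge. Let $\sigma^2$ and $c$ be the limits of $N\operatorname{Var}(\hat\delta)$ and $\mathbb E\hat C$. Apply Lemma A.2(2) with $X_i=(T_i,D_i)$. It shows that $\sqrt N(\hat\delta-\delta)$ converges to a centered normal law with variance $\sigma^2$. It also shows that $\hat C$ converges in law to a Gaussian quadratic form $P$ with $\mathbb EP=c$. Since $(N\hat V)^{1/2}$ is stable, Lemma A.2(1) gives $\hat V-\mathbb E\hat V\to0$ in probability.

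The inequality of Carbery and Wright (2001) states that every nonzero Gaussian polynomial of degree at most two satisfies $\mathbb P(|P|\le s\,(\mathbb EP^2)^{1/2})\le c_0\sqrt s$. If $c>0$, it gives $\limsup\mathbb P(|\hat C|\le b^2c)\le c_0b$. So, whatever the sign of $c$,
$$
\limsup\mathbb P(\hat\sigma^2<\sigma^2+b/2)\le c_0b .
$$
Together with asymptotic normality, this proves the coverage claim.

For the last claim, (14) and the coupling above give $\mathbb E\hat V\le V_N(\gamma)+a/2+O(\sqrt\varepsilon)$. Remove the units of $I'$ from the sums $\Gamma_{kl}$. This changes $\hat C$ by $O(\sqrt\varepsilon)$ in $L^1$; call the result $\hat C'$. Conditioning on the partition, the records and $I'$ gives
$$
\mathbb E\hat C'^2=4\sum_{k<l}\mathbb E\,s_{kl}s_{lk},\qquad s_{kl}=\frac\kappa N\sum_{i\in B_k\setminus I'}(\hat\rho_i-\hat\rho_i^{(l)})(D_i)^2 .
$$
Lemma 3.1 and stability give $\mathbb Es_{kl}\le C_\eta a'/K+O(\sqrt\varepsilon)$. Also $s_{lk}\le C_\eta|B_l|/N$, and $|B_l|/N\to1/K$ in $L^1$. Thus
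$$
\mathbb E\hat C'^2\le C_\eta a'+O(\sqrt\varepsilon)+o(1),
$$
with $C_\eta$ independent of $K$. Choose $a'$ and then $\varepsilon$ small in terms of $a$ and $b$. ∎

### A.4 Proof for Section 4

*Proof of Proposition 4.1.* Let $q^{[h]}$ be the law of $D_0$ given the other records in the window of radius $h$, allowing $h=\infty$. By concavity, $V_N(\gamma)\ge\kappa\,\mathbb Ev(q^{[\infty]})$. For finite $h$, all but $o(N)$ windows lie inside the cube, and each survives deletion with probability tending to one as $\gamma\downarrow0$. Hence $V^*\le\kappa\,\mathbb Ev(q^{[h]})$. Martingale convergence and the continuity of $v$ give the formula.

For the estimator, fix $h$, $K$ and $c>0$. Consider the sites whose whole window lies in the cube and avoids $B_k\cup B_l$. Let $n(o,d)$ count those with record $d$ and surrounding pattern $o$. For $i\in B_k$ whose surrounding pattern $o$ lies in the cube and avoids these folds, set
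$$
\hat q_i^{(l)}(d)=\frac{n(o,d)+cN}{\sum_{d'}\{n(o,d')+cN\}} .
$$
For the other units in $B_k$, use the uniform law. Changing $j$ records changes $O(j)$ patterns and changes each table entry by $O(j/N)$. These predictors are therefore stable.

By the ergodic theorem, their limiting mean distance from the translates of $q^{[h]}$ is at most $C_h(1/K+c)$, with $C_h$ independent of the field. Form residuals as in the proof of Theorem 3.1. Inequality (13) also holds when $q_i$ is the translate of $q^{[h]}$. We can thus choose $\eta$, $K$ and $c$ using only $h$ and the design so that the limiting local risk is at most $\kappa\,\mathbb Ev(q^{[h]})+1/h$. This tends to $V^*$ as $h\to\infty$, and Theorem 2.1 supplies the reverse inequality. ∎
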